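# Logarithmic worst-case convergence of domain decomposition with flow updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Medina and Schmitzer proposed flow updates to keep domain decomposition for entropic optimal transport from freezing on fine grids. We study what the resulting hybrid scheme achieves in the worst case. The setting is the squared distance on an $N\times N$ pixel grid, with a uniform source, basic cells of a fixed size of at least $2\times2$ pixels, and regularization proportional to the squared pixel width. For every $k$ between $N$ and $e^{cN}$ we construct a target and an initial coupling for which the error after $k$ iterations is still at least $c/\log k$, whichever gluing edge candidates are used. This is nearly sharp: if the candidates are given by translations and $N^C\le k\le e^{N/\log N}$, the error is at most $C\log\log k/\log k$ for all targets and initializations. We also show that multiscale domain decomposition without flow updates, run with any fixed subexponential schedule, freezes for almost every target consisting of two equal point masses.

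## 1 Introduction

### 1.1 Motivation

**Domain decomposition for optimal transport.** For probability measures $\mu$ and $\nu$ on the unit square, the entropic transport problem is
$$\min_{\pi\in\Pi(\mu,\nu)}\int|x-y|^2\,d\pi+\varepsilon\,\mathrm{KL}(\pi|\mu\otimes\nu).\tag{1.1}$$
Domain decomposition covers the source domain by two staggered partitions and alternately re-optimizes the coupling on the cells of each. The method is due to Benamou [3], and its entropic version to Bonafini and Schmitzer [5]. In applications to images the cells contain a fixed number of pixels, and $\varepsilon$ is comparable to the squared pixel width.

**Freezing and its two remedies.** On fine grids the iterates may almost stop moving while still far from the minimizer. This behaviour, called freezing, was observed in [4]. One remedy is the coarse-to-fine scheme of [5]. Another is the hybrid scheme of Medina and Schmitzer [9], which adds *flow updates*. These are global rearrangements of whole cells, found by solving a min-cost flow problem and inspired by the flow of Angenent, Haker and Tannenbaum [2].

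Both remedies work well in experiments. Convergence of the hybrid scheme is proved in [9] without a rate, and two questions are left open there. Does the hybrid scheme admit a better rate than plain domain decomposition [9, Section 4]? Can one prove that the multiscale scheme avoids freezing [9, Sections 5.3 and 6]?

**Known bounds.** Plain entropic domain decomposition converges linearly, with a bound that degenerates exponentially in $1/\varepsilon$ [5]. The numerical examples of such slow convergence in [5] use specially designed costs, and much faster convergence is expected there for the squared distance between images. Without regularization, the discretized algorithm can stall [3]. We are not aware of a published lower bound for either remedy at the regularization used in practice.

**Convexity on a grid.** A grid function can pass every convexity test on a bounded stencil without being convex; see Oberman [11] and Mirebeau [10]. Our example starts from this known obstruction. The difficulty is that entropic iterations let mass leak through every barrier. The escaped mass changes the dual variables of the cells that it visits, and could thereby release more mass.

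### 1.2 Contributions and outline

We work on an $N\times N$ grid with uniform $\mu$, basic cells of $s\times s$ pixels, and $\varepsilon=\theta/N^2$. The parameters $s\ge2$ and $\theta>0$ are fixed and $N$ is large. The experiments of [9] use $\theta=1/4$. We write $\Delta(\pi)$ for the suboptimality of $\pi$ in (1.1). Section 2 recalls the algorithms.

**A lower bound for the hybrid scheme.** In Section 3 we construct, for each $N\le k\le e^{cN}$, a target and an initial coupling such that the first $k$ iterates barely move and
$$\Delta(\pi^k)\ge \frac{c}{\log k}.$$
The example depends on $N$ and $k$. It works for all gluing edge candidates and every order of the updates. Hence polynomially many iterations cannot guarantee an error below order $1/\log N$, and an error of $c/N$ can take exponentially many.

**An almost matching upper bound.** In Section 4 we use the edge candidates given by translations. For all targets, all initial couplings and $N^C\le k\le e^{N/\log N}$ we prove
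$$\Delta(\pi^k)\le C\,\frac{\log\log k}{\log k}.$$
This determines the worst-case error in that range up to the factor $\log\log k$. Plain domain decomposition can keep an error of order one for $e^{cN}$ iterations (Remark 5.3). So flow updates do improve the worst case, but only to a logarithmic rate.

**Freezing of the multiscale scheme.** Section 5 answers the second question in the negative. We fix any schedule with subexponentially many iterations per layer and no flow updates. For almost every target made of two equal point masses, the transport cost then converges to a suboptimal value as the resolution increases.

## 2 Background

### 2.1 Setting and notation

- We fix an integer $s\ge2$ and a number $\theta>0$, and put $q=2s$. Positive constants $c,C$ depend only on $s,\theta$ and may change from line to line. The integer $N$ is a sufficiently large multiple of $q$.
- Except in Section 5, lengths are measured in pixels. Thus $X=Y=\{0,\dots,N-1\}^2$, $\mu$ is uniform on $X$, and $\nu$ is a probability measure on $Y$.
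- For $\pi\in\Pi(\mu,\nu)$ we set
$$E(\pi)=\int|x-y|^2d\pi+\theta\,\mathrm{KL}(\pi|\mu\otimes\nu),\qquad \Delta(\pi)=N^{-2}\big(E(\pi)-\min E\big).$$
This is the suboptimality in (1.1) after rescaling to the unit square. Note that $0\le\mathrm{KL}(\pi|\mu\otimes\nu)\le2\log N$.
- The $\ell^1$-norm of a measure is denoted by $\|\cdot\|$.

### 2.2 Domain decomposition and flow updates

We divide $X$ into *basic cells* $X_i$ of $s\times s$ pixels, each of mass $m=s^2/N^2$. The partition $\mathcal J_A$ consists of squares of $q\times q$ pixels. The partition $\mathcal J_B$ is obtained by shifting this pattern by $(s,s)$ and intersecting with $X$. Members of either partition are *composite cells*. Two basic cells, or two pixels, are *adjacent* if they share a side. Adjacent basic cells always lie in a common composite cell, and so do adjacent pixels.

A *domain decomposition iteration* $\pi\mapsto\pi^+$ minimizes $E$ while fixing both marginals of the restriction of $\pi$ to $J\times Y$, for every cell $J$ of one partition. Given these marginals, $\pi^+$ is characterized by the first of the following relations, and it satisfies the second [5, 7]:
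$$\pi^+(x,y)=U_J(x)V_J(y)e^{-|x-y|^2/\theta}\quad(x\in J),\qquad E(\pi)-E(\pi^+)=\theta\,\mathrm{KL}(\pi|\pi^+).\tag{2.1}$$
Here $U_J>0$ and $V_J\ge0$.

**Definition 2.1 (Flow update [9]).** Let $\hat\pi_{ii}$ be the normalized restriction of $\pi$ to $X_i\times Y$. For adjacent $i,j$, choose a coupling $\gamma_{ij}$ of the uniform distributions on $X_i$ and $X_j$. The *gluing edge candidate* $\hat\pi_{ij}$ is obtained from $\hat\pi_{ii}$ by moving the first coordinate with the Markov kernel of $\gamma_{ij}$. Put
$$\bar c_{ij}=\int|x-y|^2\,d(\hat\pi_{ij}-\hat\pi_{ii}).$$
Let $w$ minimize $\sum w_{ij}\bar c_{ij}$ among non-negative arrays, indexed by equal or adjacent cells, whose row and column sums all equal $m$. The *flow update* of $\pi$ is $\sum w_{ij}\hat\pi_{ij}$.

If each $\gamma_{ij}$ is induced by the translation of $X_i$ onto $X_j$, which is the optimal plan between them, we speak of *translation candidates*.

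By [9, Section 3.2], a flow update preserves the marginals, changes the transport cost by $\sum w_{ij}\bar c_{ij}\le0$, and does not increase the KL term. The *hybrid scheme* repeats the cycle of an $A$-iteration, a $B$-iteration and a flow update. Each of the three counts as one iteration.

## 3 A lower bound for the hybrid scheme

Section 3.1 gives conditions under which a coupling is almost stationary for an exponentially long time. Section 3.2 realizes them on the grid, and Section 3.3 estimates the suboptimality.

### 3.1 Traps

**Definition 3.1 (Trap).** A *trap of depth* $K\ge1$ consists of at most $CN^2$ labels $\ell$, each declared *stable* or *active*, with positions $y_\ell\in Y$ and non-empty *contact sets* $S_\ell\subset X$, together with a function
$$H(x,\ell)=|x-y_\ell|^2-\alpha(x)-\beta(\ell),\qquad |H|\le CN^2.$$
A basic or composite cell is called active if it meets the contact set of an active label. We require:

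- **(T1)** $H(x,\ell)=0$ for $x\in S_\ell$. The number $d(x)$ of labels with $x\in S_\ell$ is between 1 and 4.
- **(T2)** If $x\notin S_\ell$, then $H(x,\ell)\ge2K$, provided that $\ell$ is stable or that $x$ lies in a composite cell meeting $S_\ell$.
- **(T3)** Any two pixels of an active composite cell are joined by a chain of pixels in that cell in which consecutive pixels share a contact set.
- **(T4)** If $X_i$ is active and $X_j$ is adjacent to it, some contact set meets $X_i$ but not $X_j$.

An active label may have much cheaper pixels far away. Condition (T3) will keep the dual variables under control wherever it could escape towards them.

Let $S=\{(x,\ell):x\in S_\ell\}$ and $a(x)=N^{-2}/d(x)$. Define
$$\pi^0(x,\ell)=a(x)\mathbf 1_S(x,\ell),$$
and let $\nu$ be its second marginal. Pushing forward under $\ell\mapsto y_\ell$ gives a target on $Y$ and an initial coupling.

Different labels may have the same position, but every run of the algorithm on $Y$ lifts to a run on the labels. Indeed, the push-forward preserves the product form in (2.1). It also maps gluing candidates to gluing candidates with the same costs $\bar c_{ij}$, so the same flows can be used. The facts in Section 2.2 hold on the label space as well, and we work there for the rest of this subsection.

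Let $\mathrm{esc}(\pi)$ be the mass of pairs $(x,\ell)\notin S$ with $\ell$ active. Let $D=\{(x,\ell)\notin S:H(x,\ell)<2K\}$. By (T2) we have $\pi(D)\le\mathrm{esc}(\pi)$.

**Lemma 3.2.** *Assume $e^{-K/\theta}\le N^{-20}$. If $\pi\in\Pi(\mu,\nu)$ satisfies $E(\pi)\le E(\pi^0)$ and $\pi(D)\le N^{-20}$, then $\|\pi-\pi^0\|\le N^{-8}$.*

*Proof.* Put $\varphi(r)=r\log r-r+1$. Functions of $x$ alone or of $\ell$ alone have the same integral under both couplings. Therefore
$$\frac{E(\pi)-E(\pi^0)}\theta=\sum_S a\,\varphi\Big(\frac\pi a\Big)+\sum_{S^c}\Big(\frac{H}{\theta}\pi+\pi\log\frac\pi a-\pi\Big).$$
For every real $\lambda$ one has $\pi\log(\pi/a)-\pi\ge-\lambda\pi-ae^{-\lambda}$. With $\lambda=K/\theta$, each term of the second sum is at least $(H-K)\pi/\theta-ae^{-K/\theta}$. The left-hand side is non-positive, so
$$\sum_Sa\,\varphi(\pi/a)+\pi(S^c)\le CN^2\big(\pi(D)+e^{-K/\theta}\big)\le CN^{-18}.$$
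Since $\varphi(r)\ge(\sqrt r-1)^2$, the Cauchy–Schwarz inequality gives $\sum_S|\pi-a|\le CN^{-9}$. ∎

**Proposition 3.3 (Lifetime of a trap).** *Let $k\ge N$ and $K\ge20\theta\log k$. Every coupling $\pi$ obtained from $\pi^0$ by at most $k$ domain decomposition iterations and flow updates satisfies $\|\pi-\pi^0\|\le N^{-8}$.*

*Proof.* All iterates satisfy $E(\pi)\le E(\pi^0)$. We show that if $\mathrm{esc}(\pi)\le N^{-20}$, then one step increases $\mathrm{esc}$ by at most $Ce^{-2K/\theta}$. Since $\mathrm{esc}(\pi^0)=0$ and $Cke^{-2K/\theta}\le N^{-20}$, induction and Lemma 3.2 then prove the claim.

**Domain decomposition iterations.** If $(x,\ell)\in D$, then $\ell$ is active and no composite cell containing $x$ meets $S_\ell$. The iteration preserves the mass of each label in each cell of its partition. Hence $\pi^+(D)\le\mathrm{esc}(\pi)$, and Lemma 3.2 applies to $\pi^+$. In particular $\pi^+/a\in[\frac12,2]$ on $S$.

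On an active cell $J$ of the partition, write
$$\pi^+(x,\ell)=a(x)U(x)V(\ell)e^{-H(x,\ell)/\theta}.$$
Then $U(x)V(\ell)\in[\frac12,2]$ for $x\in J\cap S_\ell$. By (T3), $U(x)/U(x')\le4^{q^2}$ for all $x,x'\in J$. Thus, if $S_\ell$ meets $J$, condition (T2) gives
$$\pi^+(x,\ell)\le Ca(x)e^{-2K/\theta}\qquad\text{for }x\in J\setminus S_\ell.$$
At most $4q^2$ contact sets meet $J$, so these terms add up to at most $Ce^{-2K/\theta}$ over all cells. Any other mass counted in $\mathrm{esc}(\pi^+)$ lies in a cell disjoint from its contact set, and was already counted in $\mathrm{esc}(\pi)$.

**Flow updates.** Put $r_{ij}=\int H\,d(\hat\pi_{ij}-\hat\pi_{ii})$. The difference $\bar c_{ij}-r_{ij}$ is the mean of $\alpha$ on $X_j$ minus its mean on $X_i$. So $r$ and $\bar c$ have the same sum along every cycle.

By Lemma 3.2, $\hat\pi_{ii}$ is within $N^{-6}$ of the corresponding measure for $\pi^0$. If $S_\ell$ meets $X_i$, then $H(\cdot,\ell)\ge0$ on each adjacent cell $X_j$. Hence $r_{ij}\ge-CN^{-4}$ on every edge. If $X_i$ is active, the label provided by (T4) has mass at least $1/(5s^2)$ under $\hat\pi_{ij}$ and satisfies $H\ge2K$ on $X_j$. In that case $r_{ij}\ge c$.

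A simple cycle has at most $N^2$ edges, so every simple cycle through an active cell has positive cost. The off-diagonal part of an optimal flow is a non-negative combination of simple cycles. None of them has positive cost, because its mass could otherwise be left in place. Thus no mass enters or leaves an active basic cell, and $\mathrm{esc}$ is unchanged. ∎

### 3.2 Construction of a trap

Let $K$ be an integer and $W=\lfloor\gamma N/K\rfloor$, where $\gamma>0$ is a small constant. We assume that $K$ and $W$ both exceed a sufficiently large constant. The active labels will live in a strip of width comparable to $W$.

**Levels and patches.** Extend both partitions periodically to $\mathbb Z^2$, and use the integer coordinates
$$t(x)=x_1+q(x_2-N/2),\qquad u(x)=N/2-x_2.$$
We call $t(x)$ the *level* of $x$. The level lines have direction $v=(q,-1)$, which is just too long to fit into a composite cell. On each full composite cell, $t$ is a bijection onto $q^2$ consecutive integers.

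For $j\in\mathbb Z$, join two pixels with levels in $\{j-1,j\}$ if they lie in a common composite cell. We call the connected components *patches of index* $j$.

A pixel $x$ of level $j-1$ is always joined to $x+e_1$. Its only other possible partner is $x+(1-q,1)$. That link is present exactly when $x$ lies in the last column, but not in the top row, of a composite cell. Since $t\equiv x_1\pmod q$, there are two cases:

- If $s\nmid j$, the patches are horizontal pairs.
- If $s\mid j$, the relevant cells all belong to one partition, and each patch spans $q$ rows. We call these patches *long*.

All patches have diameter at most $C$. The long patches are pairwise disjoint, because $s\ge2$.

**A non-convex perturbation.** Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $[\frac14,\frac34]$, and equal to 1 on $[\frac13,\frac23]$. Put $n=\lfloor N/(2qW)\rfloor$ and
$$\Psi_0=W^2\,\chi(t/W)\,\big(1-\cos(2\pi u/W)\big)\,\mathbf 1_{[W,nW]}(u).$$
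As a function of $x\in\mathbb R^2$, $\Psi_0$ is non-negative, its gradient is $C$-Lipschitz, and $|\nabla\Psi_0|\le CW$. Since $x_1=t+qu$, its support lies in $[0,N-1]^2$ at distance at least $W$ from the boundary.

**Lemma 3.4.** *There are a function $\Psi:\mathbb Z^2\to\mathbb Z_{\ge0}$ and, for each patch $P$, an affine function $A_P$ with integer coefficients, such that:*

1. *$|\Psi-\Psi_0|\le C$, and $\Psi$ vanishes at distance more than $C$ from the support of $\Psi_0$.*
2. *On $P$ one has $A_P=\Psi$ and $|\nabla A_P-\nabla\Psi_0|\le C$.*
3. *$|\Psi-A_P|\le\Lambda-1$ on every composite cell meeting $P$, for an integer constant $\Lambda$.*

*Proof.* Let $P$ be long. If $\Psi_0$ vanishes on $P$, so does its gradient, and we take $A_P=0$. Otherwise take the first-order Taylor polynomial of $\Psi_0$ at a pixel of $P$. Round its value and gradient at that pixel to integers, and add a bounded integer to make it non-negative on $P$. This defines $A_P$.

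Set $\Psi=A_P$ on the long patches, which are disjoint, and $\Psi=\lceil\Psi_0\rceil$ elsewhere. For a pair $P=\{x,x+e_1\}$, let $A_P$ interpolate $\Psi$ on $P$ and have $\partial_2A_P=\lfloor\partial_2\Psi_0(x)\rfloor$. All the estimates follow from the Lipschitz bound on $\nabla\Psi_0$. ∎

**The labels.** For $0\le j\le W$ let $\lambda_j(t)=jt-j(j-1)/2$, and put $f=\max_j\lambda_j$. We have $\lambda_j-\lambda_{j-1}=t-j+1$. Hence, for integer $t$, the equality $f(t)=\lambda_j(t)$ holds exactly when

- $t\in\{j-1,j\}$, if $0<j<W$;
- $t\le0$, if $j=0$;
- $t\ge W-1$, if $j=W$.

At all other integers $f-\lambda_j\ge1$. Define
$$\Phi(x)=\Lambda f(t(x))+\Psi(x).$$
Each label $\ell$ comes with an affine function $L_\ell$:

- For $0\le j\le W$ there is a stable label with $L_j=\Lambda\lambda_j\circ t$ and $S_j=\{x\in X:\Phi(x)=L_j(x)\}$.
- For each patch $P$ on which $\Psi$ is not identically zero there is an active label with $L_P=\Lambda\lambda_j\circ t+A_P$ and $S_P=P$. Here $j$ is the index of $P$.

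Finally, with $\bar y=(N/2,N/2)$, set
$$y_\ell=\bar y+K\nabla L_\ell,\qquad H(x,\ell)=2K\big(\Phi(x)-L_\ell(x)\big).$$

**Lemma 3.5.** *For sufficiently small $\gamma$, these data form a trap of depth $K$.*

*Proof.* The gradients $\nabla L_\ell$ are integer vectors of length at most $CW$, so $y_\ell\in Y$ for small $\gamma$. Expanding $|x-y_\ell|^2$ shows that $H$ has the required form, and $|H|\le CKWN\le CN^2$. There are at most $CN^2$ labels, and $S_j$ contains the pixel $(j,N/2)$.

Since $W$ is large, the active cells and the basic cells adjacent to them stay away from the boundary of $X$ and have levels in $[2,W-2]$.

**(T1)** We have $H=0$ on contact sets by construction. A pixel lies in at most two stable contact sets and in exactly two patches. If $\Psi(x)=0$, it lies in a stable contact set. Otherwise both of its patches are active.

**(T2)** For a stable label, $\Phi-L_j$ is a non-negative integer that vanishes only on $S_j$. Now let $P$ be active of index $j$, and let $x\notin P$ lie in a composite cell meeting $P$. By the definition of a patch, $t(x)\notin\{j-1,j\}$. Therefore
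$$\Phi(x)-L_P(x)\ge\Lambda-|\Psi(x)-A_P(x)|\ge1.$$

For the last two conditions, consider a patch in $X$ of index $0<j<W$. It is contained in a contact set that has only the levels $j-1$ and $j$. This set is the patch itself if the patch is active, and $S_j$ otherwise.

**(T3)** List the pixels of the cell by level. Consecutive pixels lie in a common patch.

**(T4)** Suppose $X_j$ lies to the right of or above $X_i$. Let $x$ be the pixel of lowest level in $X_i$. Its patch of index $t(x)$ yields a contact set with levels at most $t(x)$, whereas all levels in $X_j$ exceed $t(x)$. In the other two directions, use the pixel $x$ of highest level and its patch of index $t(x)+1$. ∎

### 3.3 Suboptimality of the trap

**Theorem 3.6 (Lower bound).** *There are $c,C>0$ with the following property. For $N\le k\le e^{cN}$ there exist a probability measure $\nu$ on $Y$ and $\pi^0\in\Pi(\mu,\nu)$ such that every coupling $\pi$ obtained from $\pi^0$ by at most $k$ domain decomposition iterations and flow updates satisfies*
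$$\|\pi-\pi^0\|\le N^{-8},\qquad\frac c{\log k}\le\Delta(\pi)\le\Delta(\pi^0)\le\frac C{\log k}.$$
*The order of the steps, the gluing edge candidates and the choice among optimal flows are arbitrary.*

*Proof.* Take the trap of Section 3.2 with $K=\lceil20\theta\log k\rceil$. The range of $k$ ensures that $K$ and $W$ are large. Proposition 3.3 gives the first claim.

Consider a pixel $x$ with $t\in[W/3,2W/3]$, $u\in[W,nW]$ and $|\sin(2\pi u/W)|\ge\frac12$. There $\Psi_0\ge cW^2$, so $\Psi(x)>0$ and $x$ lies only in active contact sets. Let $b(x)$ be the conditional mean of $y$ under $\pi$. Since $v\cdot\nabla t=0$ and $v\cdot\nabla u=1$, Lemma 3.4 and the first claim give
$$v\cdot(b(x)-\bar y)=K\big(2\pi W\sin(2\pi u/W)+O(1)\big).$$

Among these pixels, take those with $u\le nW/3$ and $\sin(2\pi u/W)\ge\frac12$. There are at least $cWN$ of them. Pair each with the pixel $x'$ of the same level that has $u'=(n+1)W-u$. The pairs are disjoint, the sine has the opposite sign at $x'$, and $x'-x=(u'-u)v$ with $u'-u\ge cN$.

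Exchange the conditional distributions of $y$ at $x$ and $x'$. Because $\mu$ is uniform, this preserves both marginals and the KL term. It lowers the transport cost by
$$2N^{-2}(x'-x)\cdot\big(b(x)-b(x')\big)\ge cKW/N.$$
Summing over the pairs yields $E(\pi)-\min E\ge cKW^2\ge cN^2/K$.

For the last inequality, note that the active labels have total mass at most $CW/N$. Any coupling can be lifted to the labels, and then $\int H\ge-CNW$. On the other hand $\int H\,d\pi^0=0$. Hence $E(\pi^0)-\min E\le CNW+2\theta\log N\le CN^2/K$. ∎

**Remark 3.7.** The hybrid scheme is suggested in [9] for situations in which a good initial coupling is known. For $k=\lfloor e^{cN}\rfloor$ our initial coupling has error of order $1/N$, yet exponentially many iterations reduce this error by at most a constant factor.

## 4 An almost matching upper bound

The example hides its non-convexity where the potential has second differences of order $\log k$. We now show that an almost stationary coupling has a potential that is nearly convex wherever the curvature is smaller than this.

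The argument uses tools from the theory of viscosity solutions: testing convexity by touching from above [1], sup-convolutions [8], and the opening of touching paraboloids [6]. An additional problem here is that the potential supplied by the flow updates is inaccurate at the scale of a cell. Its convexity can only be tested along long corridors.

Throughout this section we use translation candidates and assume $N^{C_0}\le k\le e^{N/\log N}$. Set
$$K=\kappa\log k,\qquad\eta=k^{-1/4}.$$
A quantity is *negligible* if its modulus is at most $N^Ce^{CK}\eta$, with $C$ independent of $\kappa$ and $C_0$. Only finitely many such constants occur. We fix $\kappa\in(0,1]$ small and $C_0$ large so that all negligible quantities are at most $N^{-5}$. Note that $K\le N/\log N$, and that $K$ is large when $N$ is.

### 4.1 Almost stationary couplings

Since $0\le E\le CN^2$, some cycle among the first $k$ iterations decreases $E$ by at most $CN^2/k$. Let $\pi'$ and $\pi$ be the couplings after its $A$-iteration and its $B$-iteration. By monotonicity it suffices to bound $\Delta(\pi)$.

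Put $z=2y/\theta$, so that $|z|\le CN$. Let $\rho_x$ be the conditional law of $z$ given $x$ under $\pi$, and let $b(x)$ be its mean. By (2.1) and Pinsker's inequality, $\|\pi-\pi'\|\le CN/\sqrt k$.

Use the product form of $\pi'$ on $A$-cells and that of $\pi$ on $B$-cells. For each composite cell $J$ we obtain a measure $v_J$ and a convex function $\phi_J(\xi)=\log\int e^{\xi\cdot z}dv_J(z)$ such that
$$\rho^J_x:=e^{x\cdot z-\phi_J(x)}v_J\quad\text{satisfies}\quad\|\rho_x^J-\rho_x\|\le\eta\qquad(x\in J).\tag{4.1}$$
In particular, $b(x)-\nabla\phi_J(x)$ is negligible.

Let $x_i$ be the center of $X_i$, and let $b_i$ be the average of $b$ over $X_i$. Define
$$\omega(x)=1+\sum|(b_j-b_i)\cdot e|,$$
where the sum runs over all pairs $x_j=x_i+se$, $e\in\{e_1,e_2\}$, with both centers within distance $20s$ of $x$.

**Lemma 4.1.**

1. $\sum_x\omega(x)\le CN^2$.
2. *If $|x-x'|\le4s$, then $|b(x)-b(x')|\le C\omega(x)$.*
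3. *If $x$ is not a boundary pixel and $r\ge0$, then $\rho_x\big(|z-b(x)|>C\omega(x)+r\big)\le4e^{-r/2}+4\eta$.*

*Proof.* **Item 1:** By convexity of the $\phi_J$, the increments $d_e(x)=(b(x+e)-b(x))\cdot e$ are non-negative up to negligible errors. The same then holds for
$$(b_j-b_i)\cdot e=s^{-2}\sum_{x\in X_i}\sum_{r=0}^{s-1}d_e(x+re).$$
Along each row or column of basic cells, these quantities telescope to at most $CN$. This proves the claim. Every increment occurs in one of the displayed sums, so we also obtain $|d_e(x')|\le C\omega(x)$ for $|x'-x|\le10s$.

**Item 2:** Consider a $2\times2$ square of pixels in a composite cell $J$, with lower left corner $x$, and write $\phi=\phi_J$. Let $\delta$ bound the increments of $\partial_1\phi$ along its horizontal sides and of $\partial_2\phi$ along its vertical sides. Convexity gives
$$\phi(x+e_1+e_2)-\phi(x)\ge\partial_1\phi(x)+\partial_2\phi(x),\qquad\phi(x+e_l)-\phi(x)\le\partial_l\phi(x)+\delta.$$
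So the mixed second difference of $\phi$ is at least $-2\delta$. By reflection it is at most $2\delta$. Each partial derivative at a corner is within $\delta$ of the difference along the corresponding side. Hence the four gradients differ by at most $C\delta$. Since $s\ge2$, any two adjacent pixels belong to such a square, and the claim follows.

**Item 3:** For $e\in\{\pm e_1,\pm e_2\}$, choose $J$ containing $x$ and $x+e$. Then
$$\log\int \exp(z\cdot e)\,d\rho_x^J=\phi_J(x+e)-\phi_J(x)\le e\cdot\nabla\phi_J(x+e)\le e\cdot b(x)+C\omega(x).$$
Apply Markov's inequality and (4.1) in each of the four directions. ∎

Let $Q$ be the convex hull of the cell centers. A function is *separately convex* if it is convex on horizontal and vertical lines.

**Lemma 4.2 (Potential of the flow problem).** *There is a separately convex function $p$ on $Q$, Lipschitz with constant $L=CN\ge N$, such that*
$$s\,b_i\cdot e-1\le p(x_j)-p(x_i)\le s\,b_j\cdot e+1\qquad\text{whenever }x_j=x_i+se.\tag{4.2}$$
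*Moreover, $\int_Q|\partial_{12}p|\le CN^2$.*

*Proof.* For translation candidates, $\bar c_{ij}/\theta$ has the same cycle sums as $r_{ij}=-b_i\cdot(x_j-x_i)$. Each simple cycle can carry the mass $m$, while the flow update of $\pi$ gains at most $CN^2/k$. Thus the sum of $r$ along a simple cycle is at least $-CN^4/k\ge-\eta$.

The weights $r_{ij}+\eta$ therefore have no negative cycle. The negatives of the shortest-path distances from a fixed cell are numbers $\tilde p_i$ with
$$\tilde p_j-\tilde p_i\ge b_i\cdot(x_j-x_i)-\eta$$
for all adjacent cells. Their second differences along the axes are at least $-2\eta$.

Let $p$ be the piecewise bilinear interpolant of $\tilde p_i+\eta|x_i|^2$. It is separately convex and satisfies (4.2), which also gives the Lipschitz bound. By (4.2) and Lemma 4.1(2), each mixed difference of $p$ is at most $C\omega(x)$ in modulus, for a nearby pixel $x$. Lemma 4.1(1) finishes the proof. ∎

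We will use two simple observations.

**(O1)** Let $F$ be separately convex on a square of half-side $2w$. If $F\le A$ there and $F=0$ at the center, then $F$ is $(CA/w)$-Lipschitz on the concentric square of half-side $w$. Indeed, averaging over the four reflections of a point gives $F\ge-3A$. One then applies the usual slope bound for convex functions of one variable.

**(O2)** Suppose the ball of radius $25s$ around a pixel $x$ lies in $Q$, and $|\nabla p-g|\le G$ on this ball, where $G\ge1$. Then $\omega(x)+|b(x)-g|\le CG$. Indeed, by (4.2) each component of $b_i$ lies, up to an error of 1, between the backward and forward difference quotients of $p$. Now use Lemma 4.1(2).

**Definition 4.3 (Opening).** For $\xi\in Q$, let $M(\xi)$ be the infimum of all $M\ge1$ such that $\mathrm{dist}(\xi,\partial Q)\ge11L/M$ and, for some $g\in\mathbb R^2$,
$$p(\xi')\le p(\xi)+g\cdot(\xi'-\xi)+\tfrac M2|\xi'-\xi|^2\qquad\text{for all }\xi'\in Q.\tag{4.3}$$
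Any such $g$ satisfies $|g|\le L$.

**Lemma 4.4.** *For $\lambda\ge1$, the set $\{\xi\in Q:M(\xi)>\lambda\}$ has area at most $CN^2/\lambda$.*

*Proof.* The condition on the distance excludes an area of at most $CN^2/\lambda$. At a point of differentiability, the remainder $p(\xi+v)-p(\xi)-\nabla p(\xi)\cdot v$ is the sum of two remainders along the axes and an integral of $\partial_{12}p$ over a rectangle. It is therefore at most
$$C|v|^2(\mathcal M_1+\mathcal M_2+\mathcal M_{12})(\xi).$$
Here $\mathcal M_l$ is the one-dimensional maximal function of the measure $\partial_{ll}p$, which has mass at most $CN$ on each line, and $\mathcal M_{12}$ is the planar maximal function of $\partial_{12}p$.

By the Hardy–Littlewood inequality [12], the maximal function of a finite measure $\sigma$ exceeds $\lambda$ on a set of measure at most $C\|\sigma\|/\lambda$. Apply this to the three terms. ∎

### 4.2 Convexity along corridors

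The next lemma uses the entropic regularization to obtain convexity in directions that are invisible on the pixels of a single cell.

**Lemma 4.5.** *Let $100s\le w\le G\le K$. Suppose the $w$-neighbourhood of the segment $[\xi-v,\xi+v]$ lies in $Q$, and $|\nabla p-g|\le G$ on it. Then*
$$p(\xi+v)+p(\xi-v)-2p(\xi)\ge-CG\,(1+|v|/w).$$

*Proof.* **Step 1: an almost convex function.** Consider the pixels $x$ within distance $3w/4$ of the segment. By (O2) and Lemma 4.1(3), there is a ball $Z$ with center $g$ and radius $CG$ such that $\rho_x(Z)\ge\frac34$ for all these pixels. Moreover, conditioning $\rho_x$ on $Z$ changes its mean by at most $CGe^{-G/2}+CN\eta\le C$. Define the convex functions
$$\phi_x(\zeta)=\log\int_Ze^{(\zeta-x)\cdot z}\,d\rho_x(z).$$
Then $\nabla\phi_x(x)=b(x)+O(1)$.

For $|\zeta-x|\le5$, the integrand varies on $Z$ by a factor of at most $e^{CG}\le e^{CK}$. Replacing $\rho_x$ by $\rho_x^J$ thus changes $\nabla\phi_x(\zeta)$ negligibly. After this replacement the gradient no longer depends on $x\in J$. Consequently $\nabla\phi_x(\zeta)-\nabla\phi_{x'}(\zeta)$ is negligible for adjacent pixels near $\zeta$. By taking two steps, the same holds for diagonal neighbours.

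Take a smooth translation-invariant partition of unity $(\chi_x)$, with $\chi_x$ supported in $x+(-1,1)^2$, and put $\beta=\sum_x\chi_x\nabla\phi_x$. Since $\sum_x\nabla\chi_x=0$, the matrix $D\beta$ is symmetric and positive semidefinite up to a negligible error.

Let $\bar\beta(\zeta)$ be the average of $\beta(\zeta+x-x_i)$ over $x\in X_i$; this does not depend on $i$. Let $U$ be the $w/2$-neighbourhood of the segment. On this convex set, $D\bar\beta$ has the same property as $D\beta$, and
$$|\bar\beta-g|\le CG,\qquad\bar\beta(x_i)=b_i+O(1).$$
Define $\psi(\zeta)=\int_0^1\bar\beta(\xi+r(\zeta-\xi))\cdot(\zeta-\xi)\,dr$ on $U$. The antisymmetric part of $D\bar\beta$ is negligible, and hence so is $\nabla\psi-\bar\beta$. Since $\bar\beta$ is monotone up to a negligible error, we obtain
$$\psi(\xi+v)+\psi(\xi-v)-2\psi(\xi)\ge-1.$$
For the same reason, $\psi$ satisfies (4.2) in $U$ with $C$ in place of 1.

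**Step 2: comparison with $p$.** For centers $x_j=x_i+se$ in $U$, the two versions of (4.2) give
$$|(p-\psi)(x_j)-(p-\psi)(x_i)|\le s(b_j-b_i)\cdot e+C.$$
Along a horizontal or vertical run of length at most $w$, the right-hand sides add up to at most $CG+Cw\le CG$, by telescoping. The centers nearest to $\xi$ and $\xi\pm v$ can be joined inside $U$ by $C(1+|v|/w)$ such runs. Finally, $p-\psi$ is $CG$-Lipschitz on $U$. So $p-\psi$ changes by at most $CG(1+|v|/w)$ between $\xi$ and $\xi\pm v$. ∎

To find corridors to which Lemma 4.5 applies, we use the sup-convolution
$$h(a,\tau)=\max_{\xi\in Q}\Big(p(\xi)-\frac{|\xi-a|^2}{2\tau}\Big).$$
For $a\in Q$, every maximizer has the form $a+\tau g$ with $|g|\le2L$. Call $(a,\tau)$ *admissible* if $a\in Q$, $1/K\le\tau\le1$ and $\mathrm{dist}(a,\partial Q)\ge10L\tau$. The admissible pairs form a convex set.

**Lemma 4.6.** *Let $(a_0,\tau_0)$ and $(a_1,\tau_1)$ be admissible with $\tau_0\le\tau_1$, and let $a_0+\tau_0g_0$ be a maximizer for the first pair. Then*
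$$h(a_1,\tau_1)\ge h(a_0,\tau_0)+g_0\cdot(a_1-a_0)+\tfrac12(\tau_1-\tau_0)|g_0|^2-C\mathcal R,$$
*where*
$$\mathcal R=\frac{N\log N}{\tau_0}+\frac{N^2}{K^2}\int_0^1\frac{dr}{(\tau_0+r(\tau_1-\tau_0))^3}.$$

*Proof.* Interpolate affinely between the two pairs by $(a(t),\tau(t))$, $t\in[0,N]$. Then $|\dot a|\le2$ and $0\le\dot\tau\le1/N$. Write $h(t)=h(a(t),\tau(t))$ and
$$R(t)=\min\{K^2\tau(t)^2,\ 1+t,\ 1+N-t\}.$$
For a large constant $A$, define $\Theta$ by $\Theta(0)=\Theta'(0)=0$ and $\Theta''=A/(\tau R)$. Then $\Theta(N)\le CA\mathcal R$. It suffices to show that
$$P(t)=h(t)-h(0)-t\big(g_0\cdot\dot a+\tfrac12\dot\tau|g_0|^2\big)+\Theta(t)$$
satisfies $P(N)\ge0$. Suppose that $P(N)<0$.

**Step 1: an interior maximum.** Let $\xi=a(t_0)+\tau(t_0)g$ be a maximizer at some time $t_0$. The smooth function $p(\xi)-|\xi-a(t)|^2/(2\tau(t))$ touches $h(t)$ from below at $t_0$. Its first derivative there is $g\cdot\dot a+\dot\tau|g|^2/2$, and its second derivative is
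$$-|\dot a+\dot\tau g|^2/\tau(t_0)\ge-C_1/\tau(t_0).$$
Since $R(0)=1$, choosing $A>C_1$ makes $P$ positive for small $t>0$. Hence $P$ attains its maximum at some $t_0\in(0,N)$. The second-order condition at this point gives $R(t_0)\ge A/C_1$.

From now on write $\tau=\tau(t_0)$ and $R=R(t_0)$, and let $g$ belong to a maximizer at $t_0$. For $|t-t_0|\le R/4$ we have $t\in[0,N]$, $\tau(t)/\tau\in[\frac12,\frac32]$ and $R(t)\le\frac94R$. Thus $\Theta''\ge A/(4\tau R)$ on this interval. By maximality of $P(t_0)$, there is an affine function $\lambda$ with $\lambda(t_0)=h(t_0)$ and
$$h(t)\le\lambda(t)-\frac{A(t-t_0)^2}{8\tau R}\qquad\text{for }|t-t_0|\le R/4.$$

**Step 2: a corridor.** Put
$$\xi(t)=a(t)+\tau(t)g,\qquad f(t)=\lambda(t)-p(\xi(t))+\tfrac12\tau(t)|g|^2.$$
Then $f(t_0)=0$ and $f\ge\lambda-h$. Let $w=\gamma\sqrt R$, with a small constant $\gamma\le1$. Let $r>0$ be the smallest number for which $\max\{f(t_0-r),f(t_0+r)\}=w^2/\tau$. By Step 1 it exists and satisfies $r\le R\sqrt{8/A}\le R/4$.

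For $|t-t_0|\le r$ and $\zeta\in Q$, the definition of $h$ gives
$$p(\zeta)-p(\xi(t))-g\cdot(\zeta-\xi(t))\le f(t)+\frac{|\zeta-\xi(t)|^2}{2\tau(t)}.$$
The square of half-side $2w$ around $\xi(t)$ lies in $Q$, because $\mathrm{dist}(\xi(t),\partial Q)\ge4L\tau$ and $w\le K\tau$. On this square the right-hand side is at most $9w^2/\tau$.

Fix $\gamma$ small enough, independently of $A$. Then (O1) gives $|\nabla p-g|\le G:=\sqrt R/\tau$ on the $w$-neighbourhood of the segment $[\xi(t_0-r),\xi(t_0+r)]$. We have $w\le G\le K$, and $w\ge100s$ if $A$ is large. Since $\xi(t)$ is affine with bounded speed, Lemma 4.5 yields
$$\frac{\gamma^2R}\tau\le f(t_0+r)+f(t_0-r)\le CG\Big(1+\frac rw\Big)\le\frac C\tau\Big(\sqrt R+\frac R{\sqrt A}\Big).$$
As $R\ge A/C_1$, this is false for large $A$. ∎

### 4.3 Convergence rate

**Lemma 4.7.** *Let $\xi,\xi'\in Q$ and $M>\max\{M(\xi),M(\xi')\}$. If $g$ satisfies (4.3) at $\xi$, then*
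$$p(\xi)+g\cdot(\xi'-\xi)-p(\xi')\le CN^2M/K.$$

*Proof.* By the Lipschitz bound we may assume $M\le cK$, for a small constant $c$. Put $\Lambda(\zeta)=p(\xi)+g\cdot(\zeta-\xi)$, $\tau_0=1/M$ and $a_0=\xi-\tau_0g$. The pair $(a_0,\tau_0)$ is admissible, and (4.3) says that $\xi$ is a maximizer for it. Lemma 4.6 becomes
$$h(a_1,\tau_1)\ge\Lambda(a_1)+\tfrac12\tau_1|g|^2-C\mathcal R.\tag{4.4}$$
The first term of $\mathcal R$ is $MN\log N\le N^2M/K$.

**Case $M\le\sqrt K$.** Let $g'$ satisfy (4.3) at $\xi'$. Choose $\tau_1=\tau_0$ and $a_1=\xi'-\tau_0g'$. Then $h(a_1,\tau_1)=p(\xi')-\tau_0|g'|^2/2$, and (4.4) reads
$$p(\xi')\ge\Lambda(\xi')+\tfrac12\tau_0|g-g'|^2-C\mathcal R.$$
The second term of $\mathcal R$ is $N^2M^3/K^2\le N^2M/K$.

**Case $M>\sqrt K$.** Choose $\tau_1=2M/K\ge2\tau_0$. Since $M\le cK$, there is a point $a_1$ with $|a_1-\xi'|\le CN\tau_1$ such that $(a_1,\tau_1)$ is admissible. The Lipschitz bound gives
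$$h(a_1,\tau_1)\le p(\xi')+CN^2\tau_1,\qquad\Lambda(a_1)\ge\Lambda(\xi')-CN^2\tau_1.$$
The integral in $\mathcal R$ is at most $1/(\tau_0^2\tau_1)=MK/2$. Inserting these bounds into (4.4) proves the claim. ∎

**Theorem 4.8 (Upper bound).** *There are $C_0,C>0$ with the following property. For every probability measure $\nu$ on $Y$ and every $\pi^0\in\Pi(\mu,\nu)$, the hybrid scheme with translation candidates satisfies*
$$\Delta(\pi^k)\le C\,\frac{\log\log k}{\log k}\qquad\text{for }N^{C_0}\le k\le e^{N/\log N}.$$

*Proof.* Let $\pi$ be as in Section 4.1 and let $\pi^*$ be optimal. Choose random variables $(x,y,x')$ with $(x,y)\sim\pi$ and $(x',y)\sim\pi^*$. Then
$$\big(E(\pi)-E(\pi^*)\big)/\theta\le\mathbb E[(x'-x)\cdot z]+2\log N.$$
Lemma 4.1 gives $\mathbb E|z-b(x)|\le C$. Here the boundary pixels contribute at most $C$, since they have mass at most $4/N$.

Choose random points $\xi$ and $\xi'$, each uniform on $Q$, within distance $C$ of $x$ and $x'$ respectively. Since $\mathbb Ep(\xi)=\mathbb Ep(\xi')$,
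$$\big(E(\pi)-E(\pi^*)\big)/\theta\le CN+\mathbb E\big[p(\xi)+b(x)\cdot(\xi'-\xi)-p(\xi')\big].$$
The expression in brackets is always at most $CN^2$.

Suppose $M:=M(\xi)+M(\xi')\le K$, and let $g$ satisfy (4.3) at $\xi$. Then $\xi$ has distance at least $\log N$ from $\partial Q$. Applying (O1) on a square of constant size, followed by (O2), gives $|b(x)-g|\le CM$. By Lemma 4.7 the bracket is at most $CN^2M/K+CNM\le CN^2M/K$.

Lemma 4.4 now gives
$$\Delta(\pi)\le\frac CN+\frac CK\,\mathbb E\min\{K,\,M(\xi)+M(\xi')\}\le\frac CN+\frac CK\Big(1+\int_1^K\frac{d\lambda}\lambda\Big)\le C\,\frac{\log K}K.\qquad∎$$

## 5 Freezing of the multiscale scheme

We return to the unit square. Let $\mu$ be the Lebesgue measure and let $\nu=\frac12(\delta_{y_-}+\delta_{y_+})$. Targets of this type are used to illustrate single-scale freezing in [4] and [9, Figure 1].

We consider the following multiscale scheme, modelled on [5, Section 6.4].

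- Layer $l\ge0$ has $N_l=2^lN_0$ pixels per side, where $N_0$ is any positive multiple of $q$. Its marginals collect the mass of each pixel at the pixel center.
- The initial coupling on layer 0 depends only on the marginals of that layer.
- Layer $l$ performs $m_l$ domain decomposition iterations, with regularization parameters in $(0,\theta/N_l^2]$. The partitions and parameters are fixed in advance, so $\varepsilon$-scaling is allowed. We call the result $\pi_l$.
- To initialize the next layer, the mass of each product of a basic cell and a target pixel is distributed in proportion to the product of the finer marginals. The proof is unchanged if source pixels are used instead of basic cells.

Let $V=\{v\in\mathbb Z^2\setminus\{0\}:|v|_\infty<q\}$. A *box of layer* $l$ is a product of two pixels of that layer, viewed as a set of pairs $(y_-,y_+)$. Call a box $U$ *regular* if there is $\sigma>0$ such that, for each $v\in V$, the number $(y_+-y_-)\cdot v$ has constant sign on $U$ and modulus at least $\sigma$. The countably many regular boxes cover almost all pairs.

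Fix a regular box $U$. On its layer and all finer ones, we describe a coupling by the piecewise constant function $\rho$ that gives the fraction of each pixel sent to $y_+$. The pixels of a composite cell are strictly ordered by $x\cdot(y_+-y_-)$, and this order is the same for all pairs in $U$.

For either partition, let $T$ be the map that redistributes the mass of $\rho$ within each cell by filling the highest pixels first. On each cell, $\int|T\rho-T\rho'|=|\int(\rho-\rho')|$. Hence $T$ is non-expansive in $L^1$. So is the refinement step, which averages $\rho$ over cells. Neither map depends on the pair in $U$.

**Lemma 5.1.** *For a pair in $U$, an iteration $\rho\mapsto\rho^+$ on such a layer $l$ satisfies*
$$\|\rho^+-T\rho\|_\infty\le q^2e^{-\sigma N_l/\theta}.$$

*Proof.* The two discretized target points again form a pair in $U$. If $x$ is higher than $x'$ in a cell, the product form (2.1) therefore gives
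$$\rho^+(x')\big(1-\rho^+(x)\big)\le e^{-2\sigma N_l/\theta}.$$
Suppose the maximum of $|\rho^+-T\rho|$ on the cell is $d>0$. The two functions have the same sum there. So there are pixels $x,x'$ with
$$\rho^+(x)\le T\rho(x)-d/q^2,\qquad\rho^+(x')\ge T\rho(x')+d/q^2.$$
Then $T\rho(x)>0$ and $T\rho(x')<1$, which forces $x$ to be higher than $x'$. Thus $(d/q^2)^2\le e^{-2\sigma N_l/\theta}$. ∎

Up to exponentially small errors, the fine layers thus treat all targets in $U$ alike, although the optimal plans differ.

**Theorem 5.2 (Multiscale freezing).** *Assume $\log(1+m_l)=o(N_l)$. For Lebesgue-almost every pair $(y_-,y_+)$, the transport cost of $\pi_l$ converges, as $l\to\infty$, to a value strictly larger than the optimal unregularized cost between $\mu$ and $\nu$.*

*Proof.* It suffices to consider pairs in a regular box $U$. Let $\rho_l$ describe $\pi_l$, put $e=y_+-y_-$, and let $\bar x$ be the center of the square. Up to an error $O(1/N_l)$, the transport cost equals a constant minus
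$$2\int\rho_l(x)\,(x-\bar x)\cdot e\,dx.$$
The map $T$ does not decrease this integral. Refinement changes it by $O(1/N_l)$, and the errors in Lemma 5.1 are summable over all iterations. As the integral is bounded, it converges.

Call a pair *good* if the limiting cost is optimal. The optimal plan sends $H_e=\{x:(x-\bar x)\cdot e>0\}$ to $y_+$. So for a good pair
$$\int|\mathbf 1_{H_e}-\rho_l|\,|(x-\bar x)\cdot e|\,dx\to0,$$
and hence $\rho_l\to\mathbf 1_{H_e}$ in $L^1$.

Take two pairs in the same box of layer $l$ inside $U$. Their iterates coincide up to the end of that layer. By Lemma 5.1 and non-expansiveness, their functions $\rho$ differ in $L^1$ at all later times by at most
$$\delta_l=2q^2\sum_{j>l}m_je^{-\sigma N_j/\theta}.$$
The assumption on the schedule gives $N_l\delta_l\to0$.

If both pairs are good, their sets $H_e$ differ by an area of at most $\delta_l$. Their directions then differ by an angle of at most $C\delta_l$. For fixed $y_-$, the good choices of $y_+$ in the box thus lie in a strip of width $C\delta_l$. The good pairs in one box therefore have outer measure at most $C\delta_lN_l^{-3}$.

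There are at most $N_l^4$ boxes. So the good pairs in $U$ have outer measure at most $CN_l\delta_l$, which tends to zero. ∎

**Remark 5.3 (Plain domain decomposition).** Fix a pair in a regular box. Choose a direction $e'$ of irrational slope that is not parallel to $e$ but has the same signs against $V$. Let $\rho^0$ be the indicator of the pixels whose centers lie in $H_{e'}$. It has mass $\frac12$ and is fixed by $T$ for both partitions. By Lemma 5.1, $k$ iterations at resolution $N$ change it by at most $kq^2e^{-\sigma N/\theta}$ in $L^1$. The error therefore stays bounded away from zero for exponentially many iterations. Theorem 4.8 excludes this for the hybrid scheme with translation candidates.

## 6 Conclusion

For a uniform source, a fixed cell size $s\ge2$ and regularization at the pixel scale, no choice of gluing edge candidates gives the hybrid scheme a worst-case error below order $1/\log k$ for $N\le k\le e^{cN}$. Translation candidates attain this order up to a factor $\log\log k$ for $N^{C_0}\le k\le e^{N/\log N}$. The multiscale scheme alone, with a fixed subexponential schedule, does not even converge to the optimal plan for typical targets with two equal atoms.

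These results are compatible with the good performance reported in [5, 9], since our targets are sparse and contain large atoms. It remains open whether the factor $\log\log k$ can be removed, and whether the hybrid scheme reaches every fixed accuracy within $O(N)$ iterations. The worst case for the combination of multiscale refinement with flow updates is also open.
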